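# ALMOST SURE UNIQUENESS AND ASYMPTOTIC NORMALITY OF INTRINSIC MEANS FOR RANDOMLY CHOSEN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

On every complete Riemannian manifold, almost every distribution with a finite second moment and a support of positive volume is shown to have a unique intrinsic mean, an asymptotically normal sample mean and valid bootstrap confidence balls. Nothing is assumed about curvature, concentration, the cut locus or the Hessian. "Almost every" refers to any prior that is quasi-invariant under sufficiently many exponential tilts, such as a Dirichlet process or a nondegenerate logistic Gaussian process. For distributions of full support, uniqueness and a normal limit are also obtained on finite-dimensional Alexandrov spaces, including all of Kendall's shape spaces. They hold as well on locally compact, geodesically complete spaces of curvature bounded above, including tree spaces, where the limit may be degenerate. On spheres and on real and complex projective spaces, Lebesgue almost every von Mises–Fisher or Bingham tilt suffices, although the good tilts may form a set of the first category.

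*AMS 2020 subject classifications.* Primary 62R30; secondary 62R20, 62H11, 60F05.

*Key words and phrases.* Fréchet mean, intrinsic mean, Alexandrov's theorem, bootstrap, smeariness, shape space, tree space.

**1. Introduction.** This article shows that the large sample theory of intrinsic means needs almost none of the hypotheses under which it is usually derived, provided a null set of distributions is discarded. We summarize the results first and then relate them to earlier work.

The *Fréchet mean set* $I(Q)$ of a probability measure $Q$ on a metric space $(M,\rho)$ consists of the minimizers of $F(p)=\int\rho^2(p,x)Q(dx)$. Its points are *intrinsic means* if $\rho$ is a geodesic distance, and *extrinsic means* if $\rho$ is induced by an embedding in a Euclidean space. Bhattacharya and Patrangenaru (2003, Theorem 3.2) showed that the extrinsic mean is unique unless the Euclidean mean of $Q$ falls in a set of Lebesgue measure zero. For the intrinsic mean they could offer only sufficient conditions. Its central limit theorem [Bhattacharya and Patrangenaru (2005)] assumes, outside such cases, that the minimizer is unique and that $F$ has a nonsingular Hessian there. These assumptions can fail, and they can seldom be checked.

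Our main result, Theorem 4.2, says that on any complete Riemannian manifold they hold for almost every $Q$ with a finite second moment and a support of positive volume. "Almost every" is understood with respect to any *diffuse prior* (Definition 2.1). Such priors include Dirichlet processes, which produce discrete distributions, and nondegenerate logistic Gaussian processes, which produce densities. Corollary 4.3 gives confidence balls that need no estimate of the Hessian.

For distributions of full support, Theorem 4.2 also covers two classes of singular spaces. On a finite-dimensional Alexandrov space of curvature bounded below, the limit law is almost surely a nonsingular normal distribution. On a locally compact, geodesically complete space of curvature bounded above, it is a normal distribution on a Euclidean subcone of the tangent cone, possibly a single point. On all these spaces, therefore, nonuniqueness, rates slower than $n^{-1/2}$ and nonnormal limits at that rate are confined to a null set of the distributions considered.

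The proof differentiates the minimum value of $F$ with respect to $Q$, instead of differentiating $F$ twice with respect to $p$. The minimum is concave in $Q$ whatever the geometry of $M$, and so it has second derivatives almost everywhere (Section 2). Section 3 shows that the second derivative is an operator of finite rank, and that this operator carries the empirical process to the fluctuation of the sample mean. Only first order geometry is then needed in Section 4.

Section 5 treats directional, axial and planar shape spaces with their standard embeddings $j$. If the support of $Q$ has positive volume, the distribution proportional to $e^{\theta\cdot j}Q$ has all the above properties for Lebesgue almost every $\theta$ (Theorem 5.1). This is an intrinsic counterpart of the extrinsic theorem quoted above. However, if the atoms of $Q$ are dense, the good $\theta$ form a set of the first category (Theorem 5.2). Thus "almost every" cannot be strengthened to "on an open dense set." Our results give no guarantee for a prescribed $Q$, and no uniformity in $Q$.

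We turn to the literature. Afsari (2011) proved uniqueness for concentrated distributions, and Arnaudon and Miclo (2014) proved it for almost every configuration of equally weighted points. Huckemann and Lytchak (2026) showed that uniqueness and nonuniqueness are both dense on complete noncontractible manifolds. Central limit theorems on manifolds were extended by Bhattacharya and Lin (2017) and Hotz, Le and Wood (2024), with uniqueness and nonsingularity still assumed. Once $F$ has a nonsingular second order expansion at a unique minimizer, normality on a manifold follows from the theory of M-estimators [van der Vaart (1998), Theorem 5.23; see Pal (2026)]. What is new on manifolds is that this premise holds almost surely. Slower, or *smeary*, rates were exhibited by Hotz and Huckemann (2015) and Eltzner and Huckemann (2019). Limit theorems on stratified spaces, with limits that need not be normal, are due to Hotz et al. (2013), Barden and Le (2018) and Mattingly, Miller and Tran (2023). On Alexandrov spaces, Le Gouic, Paris, Rigollet and Stromme (2023) obtained rates under a condition on the extendibility of geodesics. We know of no earlier central limit theorem on general spaces of either singular class.

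The use of Alexandrov's theorem to obtain generic regularity of minimizers is borrowed from finite-dimensional analysis; see Asplund (1973) on metric projections and Drusvyatskiy and Lewis (2011) on quadratic growth. Cox (2020) treats almost sure uniqueness of minimizers. Lemma 3.2 adapts the duality of second order epi-derivatives [Rockafellar and Wets (1998), Chapter 13].

**2. Random distributions and the minimum of the Fréchet function.** Throughout, closed bounded subsets of $(M,\rho)$ are compact. Let $\mathcal P$ be the set of Borel probability measures with $F$ finite, equipped with the sigma-field generated by the maps $Q\mapsto Q(A)$. The letters $c,C$ denote positive constants that may change from line to line. By Minkowski's inequality,

$$|F^{1/2}(p)-F^{1/2}(q)|\le\rho(p,q)\le F^{1/2}(p)+F^{1/2}(q).\tag{2.1}$$

In particular, $I(Q)$ is nonempty and compact.

Let $\mathcal E$ be the linear span of a finite or infinite sequence $\varphi_1,\varphi_2,\dots$ of bounded Borel functions. The *tilt* of $Q$ by $\varphi\in\mathcal E$ is $Q^\varphi=e^\varphi Q/\int e^\varphi dQ$.

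DEFINITION 2.1. The space $\mathcal E$ is *determining* if no nonzero finite signed measure annihilates it. A probability measure $\Pi$ on $\mathcal P$, or *prior*, is *quasi-invariant under* $\mathcal E$ if, for every $\varphi\in\mathcal E$, its image under $Q\mapsto Q^\varphi$ has the same null sets as $\Pi$. It is *diffuse* if it is quasi-invariant under some determining $\mathcal E$.

EXAMPLE 2.1. Fix any $\nu\in\mathcal P$. Let $W$ be a centered Gaussian element, with full support, of the space $C_0(M)$ of continuous functions vanishing at infinity. The law of $\nu^W$ is a logistic Gaussian process prior. The Cameron–Martin space of $W$ is dense in $C_0(M)$, and translation by its elements preserves the null sets of the law of $W$ [Bogachev (1998)]. Taking for $(\varphi_i)$ a dense sequence in that space shows that the prior is diffuse. Every $\nu^W$ has the same support as $\nu$.

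EXAMPLE 2.2. Let $\Pi$ be a Dirichlet process [Ferguson (1973)] whose base measure has a finite second moment. Almost surely, $Q$ lies in $\mathcal P$ and has the same support as the base measure. Let $\mathcal E$ consist of the step functions on a nested sequence of finite partitions generating the Borel sets. This space is determining. Given a partition, discard its cells of base measure zero. The masses $Q(A_i)$ of the others have a positive density on the open simplex and are independent of the conditional distributions $Q(\cdot\mid A_i)$. A tilt by a step function fixes the latter and moves the former by a diffeomorphism. Hence $\Pi$ is diffuse.

DEFINITION 2.2. Write $\Phi=(\varphi_1,\dots,\varphi_m)$ and

$$V_m(\theta;Q)=\min_{p\in M}\int\rho^2(p,x)e^{\theta\cdot\Phi(x)}Q(dx),\qquad\theta\in\mathbb R^m.\tag{2.2}$$

We call $Q$ *$\mathcal E$-smooth* if, for every $m$, the function $V_m(\cdot\,;Q)$ differs from a polynomial of degree at most two by $o(|\theta|^2)$ as $\theta\to0$.

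PROPOSITION 2.1. (a) *If $\mathcal E$ is spanned by $\varphi_1,\dots,\varphi_m$ and $Q\in\mathcal P$, then $Q^{\theta\cdot\Phi}$ is $\mathcal E$-smooth for Lebesgue almost every $\theta$.* (b) *For any $\mathcal E$, if $\Pi$ is quasi-invariant under $\mathcal E$, then $\Pi$-almost every $Q$ is $\mathcal E$-smooth.*

PROOF. (a) For $\theta$ in a ball, (2.1) confines the minimizers in (2.2) to a fixed bounded set. For $p$ in that set, the second derivatives of the integral with respect to $\theta$ are uniformly bounded. Thus, on the ball, $V_m(\theta;Q)-C|\theta|^2$ is an infimum of concave functions and is concave. Alexandrov's theorem states that a finite concave function on an open convex subset of $\mathbb R^m$ has a second order Taylor expansion at almost every point [Evans and Gariepy (1992), Section 6.4]. Since $V_m(\cdot\,;Q^{\theta\cdot\Phi})$ is a constant multiple of $V_m(\theta+\cdot\,;Q)$, part (a) follows.

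(b) Let $\mathcal N_m$ be the set of $Q$ for which the expansion of $V_m$ fails. The function $V_m$ is continuous in $\theta$ and measurable in $Q$. The only possible coefficients of an expansion are limits of difference quotients, and the remainder may be tested at rational $\theta$. Hence $\mathcal N_m$ is measurable. By (a) and Fubini's theorem, $\Pi\{Q:Q^{\theta\cdot\Phi}\in\mathcal N_m\}=0$ for some $\theta$. Quasi-invariance gives $\Pi(\mathcal N_m)=0$ for every $m$. $\square$

**3. Asymptotic linearity of Fréchet sample means on a metric space.** Fix $Q\in\mathcal P$ and $\mu\in I(Q)$. Let $H=L^2(Q)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Write

$$|q|=\rho(q,\mu),\qquad h_q=\rho^2(q,\cdot)-\rho^2(\mu,\cdot),\qquad g(q)=F(q)-F(\mu)=(1,h_q).$$

The triangle inequality gives

$$|h_q(x)-h_{q'}(x)|\le\rho(q,q')(2|x|+|q|+|q'|),\qquad\|h_q\|\le C(|q|+|q|^2).\tag{3.1}$$

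Let $\mathcal S$ be the set of limits in $H$ of sequences $h_{q_n}/|q_n|$ with $q_n\to\mu$, $q_n\ne\mu$. Put $\mathcal K=\{0\}\cup\{sz:s>0,\ z\in\mathcal S\}$. Consider the following conditions.

(A1) There are $C,D,R_0$ such that, for $R\le R_0$ and $0<\varepsilon\le1$, the ball $\{|q|\le R\}$ is covered by at most $C\varepsilon^{-D}$ balls of radius $\varepsilon R$.

(A2) Every sequence $h_{q_n}/|q_n|$ as above has a subsequence converging in $H$, and $0\notin\mathcal S$.

(A3) No $h_q$ with $q\in I(Q)\setminus\{\mu\}$ is orthogonal to $\mathcal E$, and no nonzero element of the closed linear span of $\mathcal S$ is orthogonal to $\mathcal E$.

Under (A2), $\mathcal S$ is compact and bounded subsets of $\mathcal K$ are relatively compact.

Let $X_1,\dots,X_n$ be a random sample from $Q$, with empirical distribution $\hat Q_n$, and let $X_1^*,\dots,X_n^*$ be a random sample from $\hat Q_n$. Denote by $\mu_n$ and $\mu_n^*$ arbitrary measurable selections from the two sample mean sets. The symbols $O_p$ and $o_p$ refer to the joint law of both samples.

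THEOREM 3.1. *Suppose that $Q$ is $\mathcal E$-smooth and that* (A1)–(A3) *hold. Then $I(Q)=\{\mu\}$, $g(q)\ge c|q|^2$ on $M$, and $|\mu_n|=O_p(n^{-1/2})$. There are an integer $r\ge0$, positive numbers $\lambda_1,\dots,\lambda_r$ and orthonormal functions $u_1,\dots,u_r\in H$ of mean zero, whose span $H_0$ is contained in $\mathcal K$, such that*

$$n^{1/2}h_{\mu_n}=-n^{-1/2}\sum_{i=1}^n\sum_{l=1}^r\lambda_lu_l(X_i)\,u_l+o_p(1)\quad\text{in }H.\tag{3.2}$$

*The rate and* (3.2) *also hold with $\mu_n^*,X_i^*$ in place of $\mu_n,X_i$.*

The proof rests on two lemmas. For $t>0$ and $\varphi\in H$ define

$$U_t(\varphi)=t^{-2}\inf_{q\in M}\{g(q)+t(\varphi,h_q)\}.\tag{3.3}$$

LEMMA 3.2. *Under the hypotheses of Theorem* 3.1 *the following hold.*

(a) *$g(q)\ge c|q|^2$ on $M$.*

(b) *There is a bounded nonnegative self-adjoint operator $B$ on $H$, with $B1=0$, such that $U_t(\varphi)\to-\frac12(B\varphi,\varphi)$ as $t\downarrow0$, uniformly on compact sets.*

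(c) *Suppose that $t_n\to0$, $\zeta_n\to\varphi$ in $H$ and*

$$g(q_n)+t_n(\zeta_n,h_{q_n})\le t_n^2\{U_{t_n}(\zeta_n)+o(1)\}.$$

*Then $|q_n|=O(t_n)$ and $h_{q_n}/t_n\to-B\varphi$. The range $H_0$ of $B$ is finite-dimensional and lies in $\mathcal K$.*

(d) *If $t_n\to0$ and $g(q_n)=O(t_n^2)$, then the distance from $h_{q_n}/t_n$ to $H_0$ tends to zero.*

PROOF. (a) Fix $m$ and put

$$W(\theta)=V_m(\theta;Q)-\int|x|^2e^{\theta\cdot\Phi(x)}Q(dx)=\min_q\,(e^{\theta\cdot\Phi},h_q).$$

This function has a second order expansion at $0$, and $W\le0=W(0)$. Therefore

$$W(\theta)=-\tfrac12b_m(\theta)+o(|\theta|^2)\tag{3.4}$$

for a nonnegative quadratic form $b_m$. Let $a(q)=\int\Phi h_q\,dQ$. Expanding the exponential gives, for $q$ in a bounded set and small $\theta$,

$$g(q)+\theta\cdot a(q)\ge-C|\theta|^2.\tag{3.5}$$

If $g(q)=0$, this forces $a(q)=0$ for every $m$, and so $q=\mu$ by (A3). For $q$ near $\mu$ we may take $\theta=-a(q)/(2C)$ in (3.5), obtaining $g(q)\ge|a(q)|^2/(4C)$.

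By (A2), (A3) and compactness, $m$ can be chosen so that no element of $\mathcal S$ is orthogonal to all of $\varphi_1,\dots,\varphi_m$. For this $m$, (A2) gives $|a(q)|\ge c|q|$ near $\mu$. This proves (a) near $\mu$. Elsewhere $g$ is positive and continuous, and $g(q)/|q|^2\to1$ as $|q|\to\infty$.

(b) By (a) and (3.1), if $t\|\varphi\|$ is small enough,

$$g(q)+t(\varphi,h_q)\ge c|q|^2-Ct\|\varphi\|\,|q|\qquad(q\in M).\tag{3.6}$$

The infimum in (3.3) is then attained and is nonpositive, and every minimizer satisfies

$$|q|\le Ct\|\varphi\|,\qquad g(q)\le Ct^2\|\varphi\|^2.\tag{3.7}$$

It follows that, on each bounded subset of $H$, the functions $U_t$ with $t$ small have a common Lipschitz constant.

Let $\varphi=\theta\cdot\Phi\in\mathcal E$. Then $W(t\theta)=t^2U_t((e^{t\varphi}-1)/t)$, and $(e^{t\varphi}-1)/t\to\varphi$ in $H$. Hence $U_t(\varphi)\to-\frac12b_m(\theta)$ by (3.4). If $\chi\in\mathcal S^\perp$, then $(\chi,h_q)=o(|q|)$ by (A2), and (3.7) gives $U_t(\varphi+\chi)-U_t(\varphi)\to0$.

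Thus $U_t$ converges on the linear space $\mathcal E+\mathcal S^\perp$, and the limit obeys the parallelogram law. This space is dense by (A3). By the Lipschitz bound, the convergence extends to $H$ and is uniform on compact sets. The limit is continuous, is nonpositive and obeys the parallelogram law, so it has the stated form. Since $U_t(1)=0$, we have $B1=0$.

(c) By (3.6), $|q_n|=O(t_n)$. By (A2), the sequence $h_{q_n}/t_n$ is relatively compact, with limit points in $\mathcal K$. Let $z$ be one of them. For every $\chi\in H$,

$$U_{t_n}(\zeta_n+\chi)\le U_{t_n}(\zeta_n)+(\chi,h_{q_n}/t_n)+o(1).$$

In the limit, $(\chi,z+B\varphi)\ge-\frac12(B\chi,\chi)$. Replace $\chi$ by $s\chi$ and let $s\to0$ from both sides to get $z=-B\varphi$.

Applying this to exact minimizers shows that $H_0\subset\mathcal K$. The unit ball of the linear space $H_0$ is therefore relatively compact, so $H_0$ is finite-dimensional.

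(d) Suppose $g(q_n)\le Kt_n^2$. By (a) and (A2), the sequence $h_{q_n}/t_n$ is relatively compact. Let $z$ be a limit point. For $\chi\in\ker B$, the inequality $U_{t_n}(\chi)\le K+(\chi,h_{q_n}/t_n)$ gives $0\le K+(\chi,z)$. As $\ker B$ is a linear space, $z\in(\ker B)^\perp=H_0$. $\square$

For the rest of this section, $Q_n$ denotes the empirical distribution of either sample, $F_n$ is its Fréchet function, and $G_n=n^{1/2}(Q_n-Q)$.

LEMMA 3.3. *Assume* (A1). *Let $f_q\in H$, $|q|\le R_0$, satisfy $|f_q-f_{q'}|\le\rho(q,q')L$ with $L\in H$. If $A\subset\{|q|\le R\}$, $R\le R_0$ and $0<\varepsilon\le1$, then*

$$E\sup_{q\in A}|G_nf_q|\le C\varepsilon^{-D/2}\sup_{q\in A}\|f_q\|+CR\varepsilon\{\log(2/\varepsilon)\}^{1/2}\|L\|.$$

PROOF. Choose an $\varepsilon R$-net in $A$ with at most $C\varepsilon^{-D}$ points. For either sample $E(G_nf)^2\le2\|f\|^2$, so the first term bounds the expected maximum over the net.

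The differences $f_q-f_{q'}$ with $q,q'\in A$ and $\rho(q,q')\le\varepsilon R$ have the envelope $\varepsilon RL$. In every $L^2(P)$, and for $0<u\le1$, they are covered by $N(u)=C(u\varepsilon)^{-2D}$ balls whose radius is $u$ times the norm of the envelope. For a class with this property, the expected supremum of the empirical process of a random sample is at most $C\int_0^1\{1+\log N(u)\}^{1/2}du$ times the $L^2$ norm of the envelope [van der Vaart and Wellner (1996), Theorem 2.14.1]. Apply this to the sample from $Q$ and, conditionally, to the sample from $\hat Q_n$. Since $E\|L\|_{L^2(\hat Q_n)}\le\|L\|$, the second term results. $\square$

PROOF OF THEOREM 3.1. Take for $\lambda_l,u_l$ the positive eigenvalues of $B$ and corresponding orthonormal eigenfunctions. These have mean zero because $B1=0$. We write $\mu_n$ for the selected minimizer of $F_n$ for either sample. With $t=n^{-1/2}$,

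$$F_n(q)-F_n(\mu)=g(q)+tG_nh_q.\tag{3.8}$$

Since $F_n(\mu)=O_p(1)$, (2.1) shows that $|\mu_n|=O_p(1)$ and that the Lipschitz constant of $F_n$ on a bounded set is $O_p(1)$. Thus (3.8) converges to $g$ in probability, uniformly on bounded sets, and $|\mu_n|=o_p(1)$.

If $2^{i-1}t<|\mu_n|\le2^it\le R_0$, then Lemma 3.2(a) and (3.8) give $\sup_{|q|\le2^it}|G_nh_q|\ge c4^it$. By Lemma 3.3 with $\varepsilon=1$, this event has probability at most $C2^{-i}$. Summing over large $i$ yields $|\mu_n|=O_p(t)$. The same lemma then gives $g(\mu_n)\le-tG_nh_{\mu_n}=O_p(t^2)$.

Let $P_0$ be the orthogonal projection on $H_0$. Put $\zeta_n=\sum_l(G_nu_l)u_l$, so that $G_nP_0h_q=(\zeta_n,h_q)$. The sequence $\zeta_n$ is tight in $H_0$. Fix $K$ and let $A_n=\{q:g(q)\le Kt^2\}$, which lies in a ball of radius $O(t)$ about $\mu$. The functions $f_q=h_q-P_0h_q$ satisfy the hypothesis of Lemma 3.3, and $\sup_{A_n}\|f_q\|=o(t)$ by Lemma 3.2(d). Letting $n\to\infty$ and then $\varepsilon\to0$ in Lemma 3.3, we obtain

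$$\sup_{q\in A_n}|G_nh_q-(\zeta_n,h_q)|=o_p(t).\tag{3.9}$$

If $K$ is large then, with probability close to one for all large $n$, the set $A_n$ contains $\mu_n$ and, by (3.7), the minimizers of $g(q)+t(\zeta_n,h_q)$. By (3.8) and (3.9), $\mu_n$ therefore minimizes the latter function to within $o_p(t^2)$. Lemma 3.2(c) allows a varying $\zeta_n$, so its conclusion is uniform over compact subsets of $H_0$. Hence $h_{\mu_n}/t+B\zeta_n=o_p(1)$, which is (3.2). $\square$

**4. Intrinsic means on Riemannian manifolds and on spaces with a curvature bound.** Now let $M$ be a space of one of the following types, with its geodesic distance.

(M1) A complete connected $C^\infty$ Riemannian manifold without boundary, of dimension $d\ge1$.

(M2) A complete Alexandrov space of curvature bounded below and finite dimension $d\ge1$.

(M3) A complete, locally compact geodesic space, locally of curvature bounded above, in which every geodesic can be extended as a local geodesic.

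Kendall's shape spaces $\Sigma_m^k$ are quotients of spheres by compact groups of isometries, and so are of type (M2). Open books are of type (M3), as are the tree spaces of Billera, Holmes and Vogtmann (2001), taken without pendant edge lengths.

DEFINITION 4.1. A distribution has *large support* if its support has positive volume in case (M1), and is all of $M$ in cases (M2) and (M3).

At each $p$ there is a tangent cone $T_p$, which in case (M1) is the tangent space. It carries the product $\langle v,w\rangle=|v||w|\cos\angle(v,w)$ and the distance $\delta$ given by $\delta^2(v,w)=|v|^2+|w|^2-2\langle v,w\rangle$. The function $\langle\cdot,w\rangle$ is $|w|$-Lipschitz. A *segment* is a shortest path. A segment from $p$ to $x$ has an initial vector of length $\rho(p,x)$. Let $\operatorname{Log}_px$ be the set of these vectors, let $\log_px$ be a Borel selection from it, and put

$$f_v(x)=-2\sup\{\langle v,w\rangle:w\in\operatorname{Log}_px\},\qquad v\in T_p.$$

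We use the following standard facts [Burago, Burago and Ivanov (2001), Section 4.5 and Chapters 9 and 10; Lytchak (2005); Lytchak and Nagano (2019), Section 5].

(G1) Closed bounded sets are compact, and (A1) holds at every point. The unit sphere of $T_p$ is compact, and directions of segments are dense in it.

(G2) As $R\to0$, $\rho(q,q')=\delta(v,v')+o(R)$, uniformly over $q,q'$ within distance $R$ of $p$ and over $v\in\operatorname{Log}_pq$, $v'\in\operatorname{Log}_pq'$.

(G3) Along a unit speed segment leaving $p$ in the direction $\xi$, the right derivative of $\rho^2(\cdot,x)$ at $p$ is $f_\xi(x)$.

(G4) A sufficiently short initial piece of a segment is the only segment between its endpoints.

Below we take $p=\mu$ and write $\log$ for $\log_\mu$. The map $J:T_\mu\to H$, $Jv=f_v$, is Lipschitz and positively homogeneous.

LEMMA 4.1. *Let $Q\in\mathcal P$ have large support and let $\mu\in I(Q)$.*

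(a) *$\|h_q-J\log q\|=o(|q|)$ as $q\to\mu$.*

(b) *If a finite linear combination $\sum c_iJv_i$ vanishes in $H$, then $\sum c_i\langle v_i,w\rangle=0$ for every $w\in T_\mu$.*

(c) *$h_q\ne0$ in $H$ for $q\ne\mu$.*

(d) *In cases* (M1) *and* (M2), *$Jv=-2\langle v,\log(\cdot)\rangle$ in $H$ for every $v$, and $g(q)\le C|q|^2$ near $\mu$. In case* (M1), *$Q$-almost every point is joined to $\mu$ by exactly one segment, and $g(\exp_\mu v)-C|v|^2$ is concave near $0$.*

PROOF. (a) Choose finitely many unit speed segments $\gamma_i$ from $\mu$ whose directions $\xi_i$ form an $\varepsilon$-net of the unit sphere. For small $s=|q|$, pick $i$ with $\delta(\log q,s\xi_i)\le\varepsilon s$. By (G2), $\rho(q,\gamma_i(s))\le\varepsilon s+o(s)$. By (G3), (3.1) and dominated convergence, $\|h_{\gamma_i(s)}-sJ\xi_i\|=o(s)$. Hence $\|h_q-J\log q\|\le C\varepsilon s+o(s)$, and $\varepsilon$ is arbitrary.

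(b) In case (M1), the cut locus of $\mu$ is closed and has volume zero, and $\log$ is a smooth chart on its complement. By continuity, $\langle\sum c_iv_i,\log x\rangle=0$ at every point of the support outside the cut locus. These points have positive volume, so $\sum c_iv_i=0$.

In the other cases, let $x$ be joined to $\mu$ by only one segment. If $x_n\to x$, then segments from $\mu$ to $x_n$ converge to that segment. Applying (G2) to short initial pieces shows that their initial vectors converge as well. Thus every $f_v$ is continuous at $x$. Since $Q$ has full support, $\sum c_i\langle v_i,\log x\rangle=0$. By (G1) and (G4), the directions of such points $x$ are dense.

(c) If $h_q=0$ in $H$, then $\rho(q,\cdot)=\rho(\mu,\cdot)$ on the support. When the support is $M$, evaluate at $q$. In case (M1), the two squared distances have the same gradient at almost every point $x$ of the support. Taking such an $x$ outside both cut loci gives $\log_xq=\log_x\mu$, so $q=\mu$.

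(d) Minimality of $\mu$ and (G3) give, for all $v$,

$$0\le\int f_v\,dQ\le-2\int\langle v,\log x\rangle Q(dx).\tag{4.1}$$

Every finite measure $\nu$ on $T_\mu$ with a finite second moment satisfies $\iint\langle w,w'\rangle\,d\nu\,d\nu\ge0$. This is evident in case (M1). In case (M2) it is the inequality of Lang and Schroeder (1997), extended from finite sums by the law of large numbers. Apply it to the law of $\log X_1$ plus a mass $s>0$ at $v$. By (4.1), $\iint\langle\log x,\log y\rangle\,dQ\,dQ\le0$, and so

$$2s\int\langle v,\log x\rangle Q(dx)+s^2|v|^2\ge0.$$

Letting $s\downarrow0$ shows that both inequalities in (4.1) are equalities. As $f_v\le-2\langle v,\log(\cdot)\rangle$ pointwise, the formula for $Jv$ follows. In case (M1), applying it to a countable dense set of $v$ shows that $\operatorname{Log}_\mu x$ is almost surely a singleton.

Next, for $q$ in a fixed neighborhood of $\mu$,

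$$h_q(x)\le f_{\log q}(x)+C(1+|x|)|q|^2.\tag{4.2}$$

In case (M2) this follows from Toponogov's hinge comparison with a hyperbolic plane. In case (M1), fix a small geodesic sphere about $\mu$. For $x$ inside it, $\rho^2(\cdot,x)$ is smooth near $\mu$, with uniformly bounded second derivatives. For all other $x$ it is the minimum, over $y$ on the sphere, of the functions $\{\rho(\cdot,y)+\rho(y,x)\}^2$. Near $\mu$ these have second derivatives at most $C(1+|x|)$ in normal coordinates. Thus $\rho^2(\exp_\mu v,x)-C(1+|x|)|v|^2$ is concave on a fixed neighborhood of $0$, which gives (4.2). Integration, together with $\int f_v\,dQ=0$, proves the remaining assertions. $\square$

Part (d) is known in substance; see Le and Barden (2014) for manifolds, and Yokota (2012) and Le Gouic, Paris, Rigollet and Stromme (2023) for Alexandrov spaces. We can now prove the main result.

THEOREM 4.2. *Let $M$ be of type* (M1), (M2) *or* (M3). *Let $\Pi$ be a diffuse prior on $\mathcal P$ under which $Q$ almost surely has large support. Then $\Pi$-almost every $Q$ has the following properties.*

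(a) *The intrinsic mean $\mu$ is unique, and $F(q)-F(\mu)\ge c\rho^2(q,\mu)$ on $M$ for some $c=c(Q)>0$.*

(b) *Some subcone $T^0$ of $T_\mu$ is a finite-dimensional Euclidean space with inner product $\langle\cdot,\cdot\rangle$, and there is a function $\psi:M\to T^0$, with mean zero and a finite covariance that is nonsingular on $T^0$, such that*

$$\delta\Big(n^{1/2}\log\mu_n,\ n^{-1/2}\sum_{i=1}^n\psi(X_i)\Big)=o_p(1).\tag{4.3}$$

*In particular, $n^{1/2}\log\mu_n$ converges in law to a centered normal distribution on $T^0$. Relation* (4.3) *also holds for $\mu_n^*$ and the $X_i^*$.*

(c) *In cases* (M1) *and* (M2), *$T^0=T_\mu$, so the limit is a nonsingular $d$-dimensional normal distribution.*

(d) *In case* (M1) *there is a positive definite $\Lambda$ such that*

$$F(\exp_\mu v)=F(\mu)+\tfrac12\langle\Lambda v,v\rangle+o(|v|^2),\tag{4.4}$$

*and $\psi=2\Lambda^{-1}\log$. The limit is $N(0,4\Lambda^{-1}\Sigma\Lambda^{-1})$, where $\Sigma$ is the covariance of $\log X_1$.*

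PROOF. Let $\mathcal E$ be a determining space under which $\Pi$ is quasi-invariant. By Proposition 2.1 we may assume that $Q$ is $\mathcal E$-smooth and has large support. Choose $\mu\in I(Q)$. If $z\in H$ is orthogonal to $\mathcal E$, the signed measure $zQ$ vanishes. With Lemma 4.1(c), this gives (A3). *The rest of the proof uses only $\mathcal E$-smoothness, large support and* (A3).

By Lemma 4.1(b), $Jv=Jv'$ implies $\langle v,\cdot\rangle=\langle v',\cdot\rangle$, and hence $\delta(v,v')=0$. Thus $J$ is injective. By compactness of the unit sphere, $\|Jv\|\ge c|v|$, and $J^{-1}$ is uniformly continuous on bounded subsets of $J(T_\mu)$. By Lemma 4.1(a), $\mathcal S$ is the image under $J$ of the unit sphere, $\mathcal K=J(T_\mu)$, and (A2) holds. Theorem 3.1 therefore applies, and (a) follows.

Put $T^0=J^{-1}(H_0)$ and transfer to it the linear structure of $H_0$. By Lemma 4.1(b), $\langle\cdot,\cdot\rangle$ is bilinear for this structure. It is thus an inner product, and its distance is $\delta$. Define

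$$\psi(x)=-\sum_{l=1}^r\lambda_lu_l(x)J^{-1}u_l.\tag{4.5}$$

This function has mean zero and a nonsingular covariance on $T^0$. By (3.2) and Lemma 4.1(a), the images under $J$ of the two points in (4.3) are tight and differ by $o_p(1)$. Applying $J^{-1}$ proves (b), for both samples.

In cases (M1) and (M2) we have $g(q)\le C|q|^2$ near $\mu$. Lemma 3.2(d), with $t_n=|q_n|$, then gives $\mathcal S\subset H_0$. This proves (c).

In case (M1), $J$ is a linear bijection from $T_\mu$ to $H_0$. Put $\Lambda=J^*B^{-1}J$, where $B$ is inverted on $H_0$. Given $v$, let $\varphi=-B^{-1}Jv$ and let $q_t$ attain the infimum in (3.3). By Lemmas 3.2 and 4.1(a), $t^{-1}\log q_t\to v$ and

$$t^{-2}g(q_t)=U_t(\varphi)-(\varphi,h_{q_t}/t)\to\tfrac12(B\varphi,\varphi)=\tfrac12\langle\Lambda v,v\rangle.$$

By Lemma 4.1(d), the functions $v\mapsto t^{-2}g(\exp_\mu tv)-C|v|^2$ are concave and uniformly bounded on each ball for small $t$. They are therefore locally equi-Lipschitz. It follows that $t^{-2}g(\exp_\mu tv)\to\frac12\langle\Lambda v,v\rangle$ locally uniformly, which is (4.4). Finally, (4.5) gives, for every $v$ and $Q$-almost every $x$,

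$$\langle\Lambda\psi(x),v\rangle=-\sum_lu_l(x)(u_l,Jv)=-(Jv)(x)=2\langle v,\log x\rangle.\qquad\square$$

DEFINITION 4.2. A distribution with properties (a)–(d) of Theorem 4.2 is called *regular*.

The matrix $\Lambda$ need not be the expected Hessian of the squared distance, because the cut locus can contribute to it [Hotz and Huckemann (2015); Hotz, Le and Wood (2024)]. The following region avoids estimating $\Lambda$.

COROLLARY 4.3. *Let $Q$ be regular, and in case* (M3) *assume $T^0\ne\{0\}$. For $0<\alpha<1$, let $R_n$ be the $(1-\alpha)$-quantile of the conditional law of $\rho(\mu_n^*,\mu_n)$ given the sample. Then $P\{\rho(\mu_n,\mu)\le R_n\}\to1-\alpha$.*

PROOF. Let $Z$ have the limit law in Theorem 4.2(b). Then $n^{1/2}\rho(\mu_n,\mu)$ converges in law to $|Z|$. By (4.3) and (G2),

$$n^{1/2}\rho(\mu_n^*,\mu_n)=\Big|n^{-1/2}\sum_{i=1}^n\{\psi(X_i^*)-\psi(X_i)\}\Big|+o_p(1).$$

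The bootstrap is consistent for the mean of a random vector with a finite covariance [Bickel and Freedman (1981)]. Hence the conditional law of the left side converges in probability to the law of $|Z|$. The distribution function of $|Z|$ is continuous, and strictly increasing on $[0,\infty)$. So $n^{1/2}R_n$ converges in probability to its $(1-\alpha)$-quantile. $\square$

REMARK 4.1. Some condition on the support is necessary. For the uniform distribution on the equator of $S^2$, $F$ equals $\pi^2/4$ at the poles and $\pi^2/3$ on the equator. After any uniformly small tilt the minimizers still lie off the equator, and they occur in mirror pairs.

Some condition on the metric is necessary as well. On $[0,1]$ with $\rho(x,y)=|x-y|^{1/2}$, the Fréchet mean is the median, and $\rho(\mu_n,\mu)$ has exact order $n^{-1/4}$ for every positive continuous density.

Part (c) fails in case (M3). On three rays with a common origin, the sample mean eventually equals the origin for an open set of tilts [Hotz et al. (2013)].

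**5. Directional spaces, axial spaces and planar shape spaces.** Let $M$ be the unit sphere $S^d$ with $j(x)=x$, or $\mathbb RP^{N-1}$ or $\mathbb CP^{k-2}$ with the Veronese–Whitney embedding $j([x])=xx^*$, $|x|=1$. Scale the projective spaces to have diameter $\pi/2$, and use the trace inner product for self-adjoint matrices. Then

$$j(p)\cdot j(x)=\kappa(\rho(p,x)),\tag{5.1}$$

where $\kappa=\cos$ on the sphere and $\kappa=\cos^2$ on the projective spaces. In each case $\kappa'<0$ strictly between $0$ and the diameter. The cut locus of $p$ consists of the points at maximal distance from $p$, and each of them is joined to $p$ by several segments.

For $\theta$ in the ambient Euclidean space, write $Q_\theta=Q^{\theta\cdot j}$. If $Q$ is uniform, these are the von Mises–Fisher, Bingham and complex Bingham distributions.

THEOREM 5.1. *Let $M$ be one of these spaces, and let $Q$ be any distribution whose support has positive volume. Then $Q_\theta$ is regular for Lebesgue almost every $\theta$.*

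PROOF. Let $\mathcal E$ be spanned by the coordinates of $j$. By Proposition 2.1(a) and the proof of Theorem 4.2, it suffices to verify (A3) for every $Q_\theta$ and every $\mu\in I(Q_\theta)$.

For $q\ne\mu$, let $\varphi=\{j(\mu)-j(q)\}\cdot j$. By (5.1), $\varphi$ has the same sign as $h_q$ at every point. Lemma 4.1(c) then gives

$$(\varphi,h_q)>0.\tag{5.2}$$

By Lemma 4.1(d), the closed span of $\mathcal S$ is $J(T_\mu)$, and the cut locus of $\mu$ has probability zero. Given $v\ne0$, let $\varphi=d_\mu j(v)\cdot j$. Differentiating (5.1) gives

$$\varphi(x)=-\kappa'(|x|)\langle v,\log x\rangle/|x|$$

for $x\ne\mu$ outside the cut locus. Thus $\varphi$ and $Jv$ have opposite signs almost everywhere on the set $\{Jv\ne0\}$, which has positive probability. Hence $(\varphi,Jv)<0$. $\square$

For the extrinsic means of these spaces the exceptional set is closed. It is defined by a vanishing mean vector or a multiple largest eigenvalue [Bhattacharya and Patrangenaru (2003), Example 3.2 and Propositions 4.1 and 4.3]. The intrinsic mean behaves differently.

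THEOREM 5.2. *Let $M$ be one of these spaces, and suppose that the atoms of $Q$ are dense in $M$.*

(a) *The set of $\theta$ for which $Q_\theta$ has more than one intrinsic mean is dense.*

(b) *Let $T_n:M^n\to M$ be any estimators, and let $\varepsilon_n\downarrow0$. For every $\theta$ outside a set of the first category, $Q_\theta$ has a unique intrinsic mean $\mu(\theta)$, and*

$$P_\theta\{\rho(T_n,\mu(\theta))>\varepsilon_n\}>1/3\quad\text{for infinitely many }n.$$

*In particular, the $\theta$ for which $Q_\theta$ is regular form a set of the first category whose complement has Lebesgue measure zero.*

PROOF. By compactness, $\theta\mapsto I(Q_\theta)$ is upper semicontinuous.

(a) Suppose that the mean $\mu(\theta)$ is unique on a nonempty open set $O$. It is then continuous there. Choose $\theta_0\in O$ with $Q_{\theta_0}$ $\mathcal E$-smooth, and use the notation of Sections 3 and 4 for this distribution. The point $\mu(\theta_0+\eta)$ attains the infimum in (3.3) with $t=|\eta|$ and $\varphi=(e^{\eta\cdot j}-1)/t$. Lemmas 3.2(c) and 4.1(a) give

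$$\log\mu(\theta_0+\eta)=-J^{-1}B(\eta\cdot j)+o(|\eta|).$$

The linear part is onto. Indeed, if $z\in H_0$ is orthogonal to $B\mathcal E$, then $Bz$ is orthogonal to $\mathcal E$, and (A3) gives $z=0$. By Brouwer's fixed point theorem, $\mu(O)$ contains a neighborhood of $\mu(\theta_0)$.

Take $x$ in the cut locus of $\mu(\theta_0)$. Since $M$ is homogeneous, there are isometries $\tau$ arbitrarily close to the identity for which $\tau x$ is an atom. For one of them, $\tau\mu(\theta_0)$ is the mean of some $Q_\theta$ and has the atom $\tau x$ in its cut locus. This contradicts Lemma 4.1(d).

(b) Let

$$O_n=\{\theta:P_\theta\{\rho(T_n,I(Q_\theta))>\varepsilon_n\}>1/3\}.$$

This set is open, by upper semicontinuity and Fatou's lemma. We claim that $\bigcup_{n\ge m}O_n$ is dense for every $m$. By (a), it is enough to approximate a $\theta$ with several means.

Put $a(p)=\int\rho^2(p,x)j(x)Q_\theta(dx)$. This map is continuous, and it is injective on $I(Q_\theta)$ by (5.2). Choose $p,p'\in I(Q_\theta)$ to maximize $|a(p')-a(p)|$, and let $\eta=a(p')-a(p)$. On $I(Q_\theta)$, the function $\eta\cdot a$ has its only minimum at $p$ and its only maximum at $p'$.

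Up to a positive factor, the Fréchet function of $Q_{\theta+s\eta}$ is $F+s\eta\cdot a+O(s^2)$, where $F$ is that of $Q_\theta$. For $s>0$, its minimizers $q$ therefore satisfy $\eta\cdot a(q)\le\eta\cdot a(p)+O(s)$. Hence $I(Q_{\theta+s\eta})$ shrinks to $p$ as $s\downarrow0$. Likewise, it shrinks to $p'$ as $s\uparrow0$.

Fix $n\ge m$ with $2\varepsilon_n<\rho(p,p')$. One of the events $\{\rho(T_n,p)>\varepsilon_n\}$ and $\{\rho(T_n,p')>\varepsilon_n\}$ has $P_\theta$-probability at least $1/2$. By Fatou's lemma, $\theta+s\eta\in O_n$ for all small $s$ of the corresponding sign. This proves the claim.

The open sets $\{\theta:\operatorname{diam}I(Q_\theta)<1/m\}$ are also dense, by Theorem 5.1. Intersecting all these open dense sets proves the first assertion of (b). For the last assertion, take $T_n=\mu_n$ and $\varepsilon_n=n^{-1/4}$, and use Theorem 5.1. $\square$
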